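# Age-centric Caching with Few Content Types: Tractability and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping a cache fresh, in the sense of age of information (AoI), means deciding in every time slot which items to store and which to download, subject to cache and backhaul capacities. We study this finite-horizon problem, introduced by Ahani, Yuan, and Sun, and ask how many kinds of content it takes to make it hard. A *type* consists of any number of items with the same size and utility function. First, we prove that three types suffice. The problem is strongly NP-hard for any three prescribed sizes, equal ones included, even if the cache can hold all items and the three utility functions are multiples of one function. Second, two types can be scheduled optimally in polynomial time, by one minimum cut, whenever one size divides the other. For two types of unit size, the column generation bound is exact. Next, if the utilities may also depend on the time slot, we classify every list of sizes as polynomial or strongly NP-hard. For time-invariant utilities, the one case left open is two sizes neither of which divides the other. Finally, for two unit-size types whose utilities vanish beyond some age, we determine the optimal long-run utility and a cyclic schedule attaining it.

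**Index Terms:** age of information, caching, computational complexity, minimum cut, scheduling

## 1 Introduction

The age of information (AoI) of a cached item is the time since its last download. When content changes at its source, the value of a cached copy falls with its AoI. The operator must then divide two resources among the items: storage in the cache and capacity on the backhaul link.

Ahani, Yuan, and Sun [1] formalized this task as the AoI-driven cache optimization problem (ACOP). Every item has a size and a utility function of the AoI, and the goal is to maximize the total utility over a finite horizon. They proved NP-hardness from the knapsack problem, proposed a network flow model for equal sizes, and developed a column generation algorithm.

The knapsack reduction gives each item a size and a value of its own. A catalog, however, is often described by a few classes, such as popularity tiers. The experiments of [1] themselves use only ten utility functions. We therefore ask how many *types* of items it takes to make ACOP hard, where items of one type share their size and utility function. The number of items is unrestricted, so dynamic programming over their ages has exponentially many states even for two types.

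Our contributions are as follows.

- We prove that three types make ACOP strongly NP-hard, whatever the three sizes are. The cache may be large enough for all items, and the utilities need only be multiples $p_jf$ of a common function $f$, which is part of the input. Thus three popularity levels are enough. Unless P = NP, this rules out the tractability claim for equal sizes in [1]. Remark 2 locates the gap in that argument.
- We solve ACOP in polynomial time for two types when one size divides the other. Both capacities and both nonincreasing utility functions are arbitrary. For two types of unit size, we also show that the column generation bound of [1] equals the optimum.
- We treat time-specific utilities, an extension suggested in [1]. Our algorithm still applies. Without divisibility, two types are strongly NP-hard in this model, which completes its classification.
- For two unit-size types whose utilities vanish beyond some age, we reduce the long-run problem to a maximization in two real variables. An explicit cyclic schedule of polynomial period is optimal.

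The table summarizes the complexity results.

| Types | Time-invariant utility | Time-specific utility |
|---|---|---|
| One | polynomial | polynomial |
| Two, one size divides the other | polynomial | polynomial |
| Two, neither size divides the other | open | strongly NP-hard |
| Three or more, any sizes | strongly NP-hard | strongly NP-hard |

## 2 Related Work

AoI was introduced in [2]. Cache updating with popularity-weighted AoI was studied in [3], and with time-varying popularity in [4]. A multi-cell caching problem with AoI was proved NP-hard for uniform content size in [5]. That model has several caches, whereas ours has one.

One line of research concerns the hardness of recurrent scheduling. In the pinwheel problem, each task must be executed at least once in every window of its given period. Kleinberg and Mishra [6] proved this problem NP-hard and deduced NP-hardness for perpetual scheduling with concave rewards. Strong NP-hardness followed in [7], and PSPACE-completeness in [8]. To our knowledge, none of these reductions works with a constant number of distinct tasks.

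Another line concerns two kinds of tasks. Holte et al. [9] scheduled all pinwheel instances with two distinct periods and density at most one. Anily, Glass, and Hassin [10] solved a maintenance problem for two machines. Hajek [11] and Altman, Gaujal, and Hordijk [12] established the optimality of balanced sequences in admission and routing problems. Section 7 follows this tradition, with a second balanced sequence to govern evictions. These long-run results do not determine a finite-horizon optimum.

Closest to our question are the results of Kanellopoulos et al. on 2-Visits, a finite pinwheel problem in which every task is executed twice. It is strongly NP-complete in general and polynomial for two distinct deadlines [13]. For any constant number of distinct deadlines, it has a randomized polynomial algorithm [14]. Our findings differ in two ways. First, with unrestricted numbers of updates and general utilities, hardness already appears at three types. Second, our two-type algorithm optimizes arbitrary nonincreasing utilities under two capacity constraints.

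We use several established tools. Passing to cumulative variables is classical in scheduling [15]. The reduction of monotone two-variable integer programs to minimum cut is due to Hochbaum and Naor [16], building on Picard [17]. Lemma 2 uses the standard Sidon encoding $u\mapsto(u,u^2)$. Sidon sets also underlie the hardness of sumset recognition in [18].

## 3 Preliminaries

### 3.1 System Model

The model is that of [1]. There are $I$ items with positive integer sizes, time slots $1,\dots,T$, an integer cache capacity $C$, and an integer backhaul capacity $L$. A *schedule* specifies for every slot $t$ a set $\mathcal U_t$ of downloaded items and a set $\mathcal H_t$ of cached items, with

$$\mathcal H_0=\emptyset,\qquad \mathcal U_t\subseteq\mathcal H_t\subseteq\mathcal H_{t-1}\cup\mathcal U_t .$$

The total size of $\mathcal U_t$ is at most $L$, and that of $\mathcal H_t$ is at most $C$. A cached item last downloaded in slot $t'$ has AoI $t-t'$ in slot $t$.

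The items are partitioned into types. Type $j$ has $n_j\ge0$ items of size $s_j$. Each of them earns $f_j(a)$ in a slot where it is cached with AoI $a$, and nothing when it is not cached. The function $f_j$ is nonnegative and nonincreasing. ACOP asks for a schedule of maximum total utility.

In the time-specific version, denoted by $\mathrm{ACOP_t}$, the utility in slot $t$ is $f_{jt}(a)$, again nonnegative and nonincreasing in $a$. ACOP is the case $f_{jt}=f_j$. Utilities are given as tables of rational numbers. Polynomial time means polynomial in $I$, $T$, and the encoding length of the numbers.

### 3.2 Counting Representation

Items of one type are interchangeable, so it is enough to count downloads and removals. Define the nonnegative weights

$$w_{jt}(a)=f_{jt}(a-1)-f_{jt}(a)\quad(1\le a<t),\qquad w_{jt}(t)=f_{jt}(t-1).$$

Conversely, any nonnegative weights define an instance of $\mathrm{ACOP_t}$. Let $H_{jt}(a)$ be the number of type-$j$ items cached in slot $t$ with AoI less than $a$. By telescoping, the utility of a schedule is $\sum_{j,t}\sum_{a=1}^t w_{jt}(a)H_{jt}(a)$.

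A *plan* consists of nondecreasing integer sequences $X_j(t)\ge Y_j(t)$, $0\le t\le T$, with $X_j(0)=Y_j(0)=0$, such that in every slot

$$\sum_j s_j\bigl(X_j(t)-X_j(t-1)\bigr)\le L,\qquad \sum_j s_j\bigl(X_j(t)-Y_j(t)\bigr)\le C. \tag{1}$$

Here $X_j(t)$ counts the copies downloaded by slot $t$, and $Y_j(t)$ counts those discarded. The *value* of the plan is

$$\sum_{j,t}\sum_{a=1}^t w_{jt}(a)\min\bigl\{n_j,\;X_j(t)-Y_j(t),\;X_j(t)-X_j(t-a)\bigr\}. \tag{2}$$

**Lemma 1.** *Every schedule yields a plan whose value is at least its utility. Every plan yields, in polynomial time, a schedule whose utility equals its value.*

*Proof:* Given a schedule, let $X_j(t)$ count its type-$j$ downloads up to slot $t$. Let $Y_j(t)$ be $X_j(t)$ minus the number of type-$j$ items in $\mathcal H_t$. The latter number grows by at most the number of downloads, so $Y_j$ is nondecreasing and we have a plan. Each term of the minimum in (2) is an upper bound on $H_{jt}(a)$.

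Given a plan, number the copies of type $j$ by $m=1,2,\dots$. Copy $m$ *belongs* to slot $t$ if $X_j(t-1)<m\le X_j(t)$. It is *live* in slot $t$ if

$$\max\{Y_j(t),\,X_j(t)-n_j\}<m\le X_j(t).$$

A live copy $m$ represents item $m \bmod n_j$ of its type. In slot $t$, cache the items of the live copies, and download those whose live copy belongs to slot $t$.

Copies that are live together represent distinct items. The lower end of the live range never decreases, so a live copy has been live ever since the slot to which it belongs. Hence we obtain a schedule, and the AoI of an item is the age of its live copy. The capacities hold by (1), and $H_{jt}(a)$ equals the minimum in (2). ∎

## 4 Problem Complexity Analysis

In this section we prove hardness for three types. The third type has many items of almost constant utility. It puts a price on each slot, proportional to the time remaining. Under these prices, an item of either other type has one optimal pattern of updates, up to a shift. We design the utility function so that the two patterns collide at a prescribed set of relative shifts. Choosing shifts without collisions then solves an NP-hard problem.

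### 4.1 A Problem on Differences

An instance of DIFF consists of an integer $N$ in unary, a set $\mathcal S\subseteq\{1,\dots,N\}$, and a positive integer $k\le N$. It asks for $k$-element sets $\mathcal A,\mathcal B\subseteq\{0,\dots,N\}$ such that $\alpha-\beta\in\mathcal S$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

**Lemma 2.** *DIFF is NP-hard, even if $k$ must be a multiple of a fixed positive integer.*

*Proof:* It is NP-complete to decide whether a bipartite graph contains $K_{k,k}$ [19, GT24]. Adding to each side a vertex adjacent to the whole other side, and increasing $k$ by one, preserves the answer. We may thus assume that $k\ge2$ and that $k$ has the required divisor. Label each side by $1,\dots,\nu$, where $\nu\ge k$, adding isolated vertices if necessary. Put

$$D=2\nu^2+1,\qquad N=D^4,\qquad \phi(u)=u+u^2D,$$

$$\mathcal S=\{\phi(u)+D^2\phi(v):(u,v)\text{ is an edge}\}.$$

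Given a $K_{k,k}$, let $\mathcal A$ consist of the numbers $D^2\phi(\nu)+\phi(u)$ for its left vertices $u$. Let $\mathcal B$ consist of the numbers $D^2\phi(\nu)-D^2\phi(v)$ for its right vertices $v$. These sets solve DIFF.

Conversely, let $\mathcal A,\mathcal B$ solve DIFF, and let $(u_{\alpha\beta},v_{\alpha\beta})$ be the edge encoded by $\alpha-\beta$. Consider the identity

$$(\alpha-\beta)+(\alpha'-\beta')=(\alpha-\beta')+(\alpha'-\beta).$$

No carries occur when two elements of $\mathcal S$ are added in base $D$. A pair of numbers is determined by its sum and its sum of squares. Therefore, as multisets,

$$\{u_{\alpha\beta},u_{\alpha'\beta'}\}=\{u_{\alpha\beta'},u_{\alpha'\beta}\}.$$

Suppose some row $\alpha$ of the matrix $(u_{\alpha\beta})$ is not constant. For any $\beta$, choose $\beta'$ with $u_{\alpha\beta'}\ne u_{\alpha\beta}$. The multiset equality gives $u_{\alpha'\beta}=u_{\alpha\beta}$ for all $\alpha'$, so all rows are equal. Hence $u_{\alpha\beta}$ depends on only one of its indices. The same holds for $v_{\alpha\beta}$.

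The edge changes whenever exactly one index changes, and $k\ge2$. Thus one endpoint is an injective function of $\alpha$, and the other is an injective function of $\beta$. The edges form a $K_{k,k}$. ∎

### 4.2 Construction of the Instance

Fix sizes $s_1\ge s_2\ge s_3$ and set $L=s_1$, so that a type-1 download fills a slot. Let $b_j=\lfloor L/s_j\rfloor$. For $1\le x\le b_2$, downloading $x$ items of type 2 displaces

$$\sigma(x)=b_3-\lfloor (L-xs_2)/s_3\rfloor\in\{1,\dots,b_3\}$$

items of type 3. Let $\theta_1=b_3$ and $\theta_2=\min_x\sigma(x)/x$, and let $b^*$ be the largest minimizer. If a slot has $x_j$ downloads of type $j$, then

$$\theta_1x_1+\theta_2x_2+x_3\le b_3. \tag{3}$$

Equality implies $x_2\le b^*$. If $(x_1,x_2)$ is $(0,0)$, $(1,0)$, or $(0,b^*)$, filling the slot with type 3 gives equality. For equal sizes, all of $b_2,b_3,b^*,\theta_1,\theta_2$ equal one.

Take an instance of DIFF with $b_2\mid k$. List the forbidden differences $\{-N,\dots,N\}\setminus\mathcal S$ as $\delta_1<\dots<\delta_K$. Note that zero is among them. Put

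$$G=3N,\qquad e_l=2G+\delta_l,\qquad E_l=e_1+\dots+e_l,\qquad E_0=0,\qquad R=4K+3 .$$

Define the nonincreasing function

$$\psi(a)=\begin{cases}R,&0\le a<N,\\ R-\tfrac12,&N\le a<G,\\ \tfrac12+|\{l:e_l>a\}|,&G\le a<e_K,\\ 0,&a\ge e_K.\end{cases}$$

Let $c_1=1+2/R$ and $c_2=1$. For $j=1,2$, let $J_j=c_jR-K-1$, so that $J_1=J_2+2$. The *pattern* of type $j$ is

$$\mathcal P_j=\{0,G,2G,\dots,J_jG\}\cup\{J_jG+E_l:1\le l\le K\}.$$

Distinct elements of a pattern are at least $3N$ apart.

Let $t_0=k+kb^*/b_2$. The horizon and the numbers of items are

$$T=t_0+e_K+N+\max\mathcal P_1,\qquad n_1=k,\qquad n_2=kb^*,\qquad n_3=b_3T .$$

The capacity $C$ is the total size of all items. Finally, put $Q=2Rb^*$, $W=2b_3RIT$, and $M=3QW$. The utilities are $f_j=p_jf$, where

$$f=M+\psi,\qquad p_1=\theta_1c_1,\qquad p_2=\theta_2c_2,\qquad p_3=1/M .$$

### 4.3 Analysis of the Instance

Call $T+1-t$ the *position* of slot $t$. A *refresh* is any download of an item after its first.

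Consider an item of type $j\in\{1,2\}$ that is first downloaded by slot $t_0$ and then stays cached. If $\mathcal R$ is the set of positions of its refreshes, define its *gain* as

$$c_j\sum_t\psi(\text{AoI in slot }t)-\sum_{r\in\mathcal R}r ,$$

where $t$ runs over the slots in which the item is cached.

**Lemma 3.** *The gain is at most*

$$\Gamma_j=\sum_{m\ge0}\sum_{a\ge0}\max\{c_j\psi(a)-m,\,0\}.$$

*Equality holds if and only if $\mathcal R=(\alpha+\mathcal P_j)\setminus\{0\}$ for some $\alpha\in\{0,\dots,N\}$, called the offset of the item.*

*Proof:* The refreshes cut the item's time in the cache into intervals of lengths $h_0,h_1,\dots$, in chronological order. Set $h_m=0$ after the last interval. The $m$-th refresh has position $h_m+h_{m+1}+\cdots$, so the positions sum to $\sum_m mh_m$. The gain therefore equals

$$\sum_{m\ge0}\ \sum_{a=0}^{h_m-1}\bigl(c_j\psi(a)-m\bigr)\le\Gamma_j .$$

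Equality means that, for each $m$, the inner sum includes all positive terms and no negative term.

The value $c_j\psi(a)$ equals the integer $c_jR$ for $a<N$. It lies strictly between $c_jR-1$ and $c_jR$ for $N\le a<G$. For $G\le a<e_K$, it lies strictly between $|\{l:e_l>a\}|$ and the next integer, because $(2/R)(K+\frac12)<\frac12$. Hence equality holds exactly when

$$\begin{aligned}&h_0\ge e_K, && h_m=e_{K+1-m}\quad(1\le m\le K),\\ &h_m=G\quad(K<m<c_jR), && h_{c_jR}\le N,\qquad h_m=0\quad(m>c_jR).\end{aligned}$$

With $\alpha=h_{c_jR}$, the conditions for $m\ge1$ say that $\mathcal R=(\alpha+\mathcal P_j)\setminus\{0\}$. They imply the condition on $h_0$, since then

$$h_0\ge T+1-t_0-N-\max\mathcal P_1>e_K .$$

This proves the lemma. ∎

By the choice of $T$, all positions in these shifted patterns correspond to slots after $t_0$.

**Lemma 4.** *Two items of the same type share a refresh position if and only if their offsets are equal. A type-1 item of offset $\alpha$ and a type-2 item of offset $\beta$ share a refresh position if and only if $\alpha-\beta\notin\mathcal S$.*

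*Proof:* Items with the same offset $\alpha$ share position $\alpha+G$, whatever their types. Different offsets of one pattern give disjoint sets, as the elements of the pattern are more than $N$ apart. It remains to treat two types and $\alpha\ne\beta$. In that case a position is shared exactly when $\alpha-\beta\in\mathcal P_2-\mathcal P_1$.

Any number is within distance $N$ of at most one element of $\mathcal P_1$. The elements $0,G,\dots,J_2G$ of $\mathcal P_2$ belong to $\mathcal P_1$. The other elements satisfy

$$J_2G+E_l=(J_1G+E_{l-1})+\delta_l,\qquad J_1G+E_{l-1}\in\mathcal P_1 .$$

Thus the elements of $\mathcal P_2-\mathcal P_1$ in $[-N,N]$ are precisely $\delta_1,\dots,\delta_K$. ∎

**Lemma 5.** *One can compute in polynomial time a number $\Theta$ such that some schedule has utility at least $\Theta$ if and only if the DIFF instance has a solution.*

*Proof:* Call $(i,t)$ a *pair* if item $i$ is cached in slot $t$. The utility of a schedule is $MU_0+U_1+U_2/M$, where:

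- $U_0$ is the sum of $p_j$ over the pairs of types $j=1,2$;
- $U_1$ is the sum of $p_j\psi(\text{AoI})$ over those pairs, plus the number of type-3 pairs;
- $U_2$ is the sum of $\psi(\text{AoI})$ over the type-3 pairs.

We first maximize $U_0$. If $u\le\min\{t,k\}$ items of type 1 are cached in slot $t$, that slot contributes at most

$$up_1+\min\{(t-u)b_2,\,n_2\}\,p_2 .$$

This bound is strictly increasing in $u$, because $b_2p_2\le\sigma(b_2)\le b_3<p_1$. Hence $U_0$ attains its maximum $U_0^*$ exactly when the type-1 items are loaded in slots $1,\dots,k$, the type-2 items are loaded $b_2$ at a time in slots $k+1,\dots,t_0$, and all of them stay cached. Call such a schedule *prompt*.

We next bound $U_1$ for prompt schedules. The first $t_0$ slots have no room for refreshes of types 1 and 2. Let

$$\gamma_t=\begin{cases}0,&t\le k,\\ b_3-\sigma(b_2),&k<t\le t_0,\\ b_3,&t>t_0.\end{cases}$$

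Write $x_j(t)$ for the number of type-$j$ downloads in slot $t$. Then $x_3(t)\le\gamma_t$ for $t\le t_0$. Applying (3) to the later slots, the number of type-3 pairs is at most

$$\sum_t(T+1-t)x_3(t)\le\sum_t(T+1-t)\gamma_t-\sum_{t>t_0}(T+1-t)\bigl(\theta_1x_1(t)+\theta_2x_2(t)\bigr).$$

The last sum charges each type-$j$ item $\theta_j$ times the sum of its refresh positions. Since $p_j=\theta_jc_j$, Lemma 3 gives

$$U_1\le U_1^*:=\sum_t(T+1-t)\gamma_t+n_1\theta_1\Gamma_1+n_2\theta_2\Gamma_2 . \tag{4}$$

Suppose a prompt schedule attains equality. Then every item of types 1 and 2 has an offset, and (3) is tight after slot $t_0$, so $x_2(t)\le b^*$ there. By Lemma 4, the type-1 items have $k$ distinct offsets, and the $kb^*$ type-2 items have at least $k$. A type-1 download shares its slot with nothing. By Lemma 4 again, the offsets yield a solution of DIFF.

Conversely, let $\mathcal A,\mathcal B$ solve DIFF. Start promptly. Give each offset in $\mathcal A$ to one type-1 item, and each offset in $\mathcal B$ to $b^*$ type-2 items. By Lemma 4, each slot after $t_0$ has $(x_1,x_2)$ equal to $(0,0)$, $(1,0)$, or $(0,b^*)$. Fill all slots with type-3 items not used before, and evict nothing. There are enough such items, and (4) holds with equality.

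Finally, set $\Theta=MU_0^*+U_1^*$. The numbers $U_0,U_1,U_0^*,U_1^*$ are nonnegative multiples of $1/Q$, and $0\le U_1,U_2\le W$. A schedule that is not prompt has utility at most $MU_0^*-3W+W+1<\Theta$. A prompt schedule with $U_1<U_1^*$ has utility at most $\Theta-1/Q+1/(3Q)<\Theta$. Thus utility $\Theta$ is reached exactly by the prompt schedules with equality in (4). ∎

**Theorem 6.** *For any three fixed sizes, not necessarily distinct, ACOP with three types of these sizes is strongly NP-hard. This holds even if the cache can hold all items and the utilities are positive multiples of one function given in the input.*

*Proof:* In the construction, $I$, $T$, $C$, and $M$ are polynomial in $N$. After multiplication by $QM$, all utilities and $\Theta$ are polynomially bounded integers. The theorem follows from Lemmas 2 and 5. ∎

**Remark 1.** The common function can be made strictly decreasing. Add $\eta(T-a)$ to $f(a)$, with $\eta=1/(2QMp_1IT^2)$. This raises the utility of any schedule by less than $1/(QM)$, so the comparison with $\Theta$ is unchanged. Also, $n_1+n_2=O(k)$, and finding $K_{k,k}$ is W[1]-hard in $k$ [20]. Hence the problem of Theorem 6 is W[1]-hard in the number of items of the two most popular types. □

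**Remark 2.** Theorem 4 of [1] asserts that ACOP with equal sizes is solved by a minimum-cost flow. The step that fails is the conversion of a flow to a schedule [1, Lemma 3]. The network has a node for each item, slot, and AoI, and two flow units may visit different nodes of the same item and slot.

For example, take two unit-size items, $C=T=2$, $L=1$, $(f_1(0),f_1(1))=(4,3)$, and $(f_2(0),f_2(1))=(1,0)$. The optimal schedule earns $8$. The flow earns $4+(3+4)=11$ by downloading item 1 twice and keeping both copies. □

## 5 Integer Linear Programming Formulation for Two Types

We now consider $\mathrm{ACOP_t}$ with two types and $s_1\mid s_2$. This includes ACOP, and it includes a single type by taking $n_2=0$. Divide the sizes and capacities by $s_1$, and round the capacities down. We may then assume $s_1=1$ and $s_2=q$.

The minimum in (2) equals $X_j(t)-\max\{X_j(t)-n_j,\,Y_j(t),\,X_j(t-a)\}$. We introduce a variable $Z_j(t,a)$ for this maximum. In the following program, all variables are integers, $X_j(0)=Y_j(0)=0$, and the constraints range over $j=1,2$ and $1\le a\le t\le T$.

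$$\begin{aligned}\max\ \ &\sum_{j,t,a}w_{jt}(a)\bigl(X_j(t)-Z_j(t,a)\bigr)\\ \text{s.t.}\ \ &X_j(t)\ge X_j(t-1),\quad Y_j(t)\ge Y_j(t-1),\quad X_j(t)\ge Y_j(t),\\ &Z_j(t,a)\ge X_j(t)-n_j,\quad Z_j(t,a)\ge Y_j(t),\quad Z_j(t,a)\ge X_j(t-a),\\ &X_1(t)+qX_2(t)=Lt,\\ &Y_1(t)+qY_2(t)\ge Lt-C .\end{aligned} \tag{5}$$

**Lemma 7.** *The optimum of (5) equals that of $\mathrm{ACOP_t}$, and an optimal solution of (5) gives an optimal plan.*

*Proof:* Given any plan, the unused backhaul capacity $Lt-X_1(t)-qX_2(t)$ is a nondecreasing integer sequence starting at zero. Add it to both $X_1$ and $Y_1$. The result is a plan with $X_1(t)+qX_2(t)=Lt$, and no term of (2) has decreased.

For plans satisfying this equation, the cache constraint in (1) is the last line of (5). Taking each $Z_j(t,a)$ as small as possible turns the objective into (2). Lemma 1 completes the proof. ∎

**Theorem 8.** *$\mathrm{ACOP_t}$ with two types, where one size divides the other, is solvable in polynomial time by one minimum-cut computation. The sizes may be part of the input.*

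*Proof:* We first restrict the variables to domains of polynomial cardinality. We may assume $L\le qI$, as a larger capacity is redundant. In an optimal solution of (5), we can lower $Y_1(t)$ to

$$\max\Bigl\{0,\ \max_{u\le t}\bigl(Lu-C-qY_2(u)\bigr)\Bigr\},$$

and then lower each $Z_j(t,a)$ to the largest of its three lower bounds. The solution remains feasible and optimal. Its type-2 variables lie in $\{0,\dots,IT\}$. Its type-1 variables lie in

$$\{Lu-qm-c:\ 0\le u\le T,\ \ 0\le m\le IT,\ \ c\in\{0,C,n_1\}\},$$

where $u$ and $m$ are integers. The variables for $t=0$ have domain $\{0\}$.

Now replace every type-2 variable by its negative, and split each equation into two inequalities. Every constraint then has the form $v\ge g(v')$, for two variables $v,v'$ and an increasing affine function $g$. We apply the construction of [16], [17].

For each variable $v$ and each value $d$ of its domain, create a node $[v\ge d]$. Identify the node of the least value with the source. Add an arc of infinite capacity from every other node $[v\ge d]$ to $[v\ge d^-]$, where $d^-$ is the preceding value in the domain.

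For each constraint $v\ge g(v')$ and each value $d'$ of $v'$, add an infinite arc from $[v'\ge d']$ to $[v\ge d]$, where $d$ is the least value of $v$ with $d\ge g(d')$. If there is no such value, direct the arc to the sink. The source sides of the finite cuts now correspond exactly to the feasible solutions within the domains.

Give each node $[v\ge d]$ other than the source the weight $d-d^-$ times the objective coefficient of $v$. Up to a constant, the objective is the total weight on the source side. Join the source to each node of positive weight, and each node of negative weight to the sink, using the absolute weight as capacity. The capacity of a finite cut is then a constant minus the objective.

The network has polynomial size. A minimum cut solves (5), and Lemmas 7 and 1 produce an optimal schedule. ∎

The formulation also determines the quality of the upper bound (UBD) used in [1]. A *column* is a schedule for a single item. UBD is the optimum of the linear program that chooses a convex combination of columns for every item, subject to both capacity constraints in every slot.

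**Corollary 9.** *For two types of unit size and integer capacities, the linear relaxation of (5) has an integer optimum, and UBD equals the optimal utility.*

*Proof:* For $q=1$, after the sign change, every constraint bounds a difference of two variables by an integer. The constraint matrix is therefore totally unimodular. The relaxation is feasible and has bounded objective, so it has an integer optimum.

The right-hand sides are linear in $(n_1,n_2,C,L)$. Multiplying these four parameters by a positive integer $\lambda$ thus multiplies the optimal utility $\mathrm{OPT}$ by $\lambda$.

Take a rational optimum of the column program, with weight $\chi_{i\ell}$ on column $\ell$ of item $i$, and let $\lambda$ be a common denominator. Replace item $i$ by $\lambda$ items of its type, of which $\lambda\chi_{i\ell}$ follow column $\ell$. This is a schedule for the enlarged instance with utility $\lambda\,\mathrm{UBD}$. Hence $\mathrm{UBD}\le\mathrm{OPT}$. The reverse inequality holds because the column program is a relaxation. ∎

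## 6 Extension to Time-specific Utility

Divisibility lets us fill all unused backhaul capacity with the smaller type. We now show that, for time-specific utilities, Theorem 8 cannot be extended to any other pair of sizes unless P = NP.

**Theorem 10.** *Fix sizes $s_1<s_2$ such that $s_1\nmid s_2$. Then $\mathrm{ACOP_t}$ with two types of these sizes is strongly NP-hard, even if the cache can hold all items.*

*Proof:* Let $\kappa=\lfloor s_2/s_1\rfloor$ and $L=s_2+(\kappa+1)s_1$. Since $0<L-2s_2<s_1$, the maximal download vectors $(x_1,x_2)$ of a slot are

$$\mathbf v_0=(2\kappa+1,\,0),\qquad \mathbf v_1=(\kappa+1,\,1),\qquad \mathbf v_2=(0,\,2).$$

We reduce from exact cover by 3-sets [19], with $3k$ elements and $B\ge k\ge1$ triples. The horizon consists of $3k$ *rounds*, one per element. A round consists of $B$ *cells*, one per triple, always in the same order. A cell consists of two slots. It is *marked* if its triple contains the element of its round.

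Give each slot $t$ a vector $\boldsymbol\omega(t)$ according to the table. The last column lists all feasible download vectors that maximize the scalar product with $\boldsymbol\omega(t)$.

| Cell | Slot | $\boldsymbol\omega(t)$ | Maximizers |
|---|---|---|---|
| unmarked | first | $(1,\kappa)$ | $\mathbf v_0,\mathbf v_1$ |
| unmarked | second | $(2,2\kappa+1)$ | $\mathbf v_1$ |
| marked | first | $(2,1)$ | $\mathbf v_0$ |
| marked | second | $(1,\kappa+1)$ | $\mathbf v_1,\mathbf v_2$ |

If both slots of a cell use maximizers, the cell has one binary choice $z$. Its downloads total $(3\kappa+2-\kappa z,\ 1+z)$ if it is unmarked, and $(3\kappa+2-(\kappa+1)z,\ 1+z)$ if it is marked.

Set

$$n_1=(3\kappa+2)B-\kappa k-1,\qquad n_2=B+k,$$

and let $C$ be the total size of the items. Note that $n_1\ge2\kappa+1$ and $n_2\ge2$, so the backhaul constraint implies $x_j(t)\le n_j$.

A *1-window* is a round, and a *2-window* is any run of $B$ consecutive cells. Let $\rho_j(t)\le B$ be the number of $j$-windows containing slot $t$. Define $w_{jt}(1)=B\omega_j(t)-\rho_j(t)\ge0$. Define $w_{jt}(2B)=2$ if a $j$-window ends in slot $t$. All other weights are zero.

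For any download counts, the choice $Y_j=\max\{X_j-n_j,0\}$ is feasible and makes the middle term of the minimum in (2) redundant. Write $x_j(\mathcal W)$ for the number of type-$j$ downloads in window $\mathcal W$. Using $2\min\{n,x\}-x=n-|n-x|$, the value (2) becomes

$$B\sum_t\boldsymbol\omega(t)\cdot\mathbf x(t)+\sum_j\ \sum_{j\text{-windows }\mathcal W}\bigl(n_j-|n_j-x_j(\mathcal W)|\bigr).$$

Maximizing each term separately gives an explicit upper bound. It is attained exactly when every slot uses a maximizer and $x_j(\mathcal W)=n_j$ for every $j$-window.

The equations for the 2-windows say that any $B$ consecutive choices $z$ sum to $k$. Equivalently, every round selects the same $k$ triples. Given this, the equation for a 1-window says that exactly one selected cell of that round is marked. The bound is thus attained if and only if an exact cover exists. All numbers are polynomially bounded, and Lemma 1 completes the proof. ∎

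Theorems 6, 8, and 10 give the following classification. For lists of more than three sizes, leave the additional types empty.

**Corollary 11.** *Fix a list of sizes, one for each type. If the list has one entry, or two entries of which one divides the other, then $\mathrm{ACOP_t}$ is solvable in polynomial time. For every other list it is strongly NP-hard.*

## 7 Extension to Cyclic Schedule

We return to time-invariant utilities and consider schedules that repeat forever, with a period that may be chosen freely. Let there be two nonempty types of unit size, and suppose $f_j(a)=0$ for all $a\ge A$, where $A\ge1$. With $w_j(a)=f_j(a-1)-f_j(a)$, define

$$\Phi_j(x,y)=\sum_{a=1}^Aw_j(a)\min\{n_j,\,y,\,ax\},$$

$$\Phi^*=\max_{0\le x\le L,\ 0\le y\le C}\ \bigl[\Phi_1(x,y)+\Phi_2(L-x,\,C-y)\bigr]. \tag{6}$$

The variables $x$ and $y$ represent the average amounts of backhaul and cache given to type 1.

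**Theorem 12.** *For two nonempty unit-size types whose utilities vanish from age $A$ on, no cyclic schedule, and no schedule started from an empty cache, has average utility per slot above $\Phi^*$. A cyclic schedule of period at most $An_1n_2$ attains $\Phi^*$ and can be found in polynomial time.*

*Proof:* Average over one period, or over the horizon if the cache starts empty. Let $x_j$ and $y_j$ be the average numbers of downloaded and cached type-$j$ items. A download contributes to $H_{jt}(a)$ in at most $a$ slots, so the average of $H_{jt}(a)$ is at most $\min\{n_j,y_j,ax_j\}$. Since $x_1+x_2\le L$, $y_1+y_2\le C$, and $\Phi_2$ is nondecreasing, the upper bound follows.

The objective in (6) is continuous and piecewise linear. Its pieces, and the rectangle, are bounded by $O(A)$ lines. Each line has the form $ax=m$ with $1\le a\le A$, or $y=ax+m$ with $0\le a\le A$, where $a$ and $m$ are integers. Some intersection point $(x,y)$ of two such lines is optimal, and it can be found by enumeration. The reduced denominator $d$ of $x$ is at most $A$, and $dy$ is an integer.

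For all integers $t$, set

$$X_1(t)=\lfloor xt\rfloor,\qquad Y_1(t)=\lfloor xt-y\rfloor,$$

$$X_2(t)=\lceil (L-x)t\rceil,\qquad Y_2(t)=\lceil (L-x)t-(C-y)\rceil .$$

These sequences are nondecreasing, and $X_j\ge Y_j$. They satisfy (1), because $X_1(t)+X_2(t)=Lt$ and $Y_1(t)+Y_2(t)=Lt-C$.

Apply the construction in Lemma 1, with copies numbered by all integers. If a type has download rate zero, leave it out of the cache. A shift by $dn_1n_2$ slots increases $X_j$ and $Y_j$ by the same multiple of $n_j$, so the schedule repeats with that period.

With $\mu=\min\{n_1,y,ax\}$, the minimum in (2) gives

$$H_{1t}(a)=\lfloor xt\rfloor-\lfloor xt-\mu\rfloor .$$

The number $\mu$ is a multiple of $1/d$. Over $d$ consecutive slots, the fractional parts of $xt$ and of $xt-\mu$ both run through $0,1/d,\dots,(d-1)/d$. Hence $H_{1t}(a)$ has average $\mu$. The same argument with ceilings applies to type 2, and the average utility is $\Phi^*$. ∎

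**Remark 3.** The optimal $y$ need not be an integer. It can therefore pay to keep changing the contents of the cache although the utilities never change. Let $L=1$ and $C=2$. Take one item worth $6$ at AoI zero and two items worth $4$ at AoI at most two, with zero utility otherwise. Then (6) gives $\Phi^*=9$ at $x=y=\frac12$. A schedule confined to two fixed items is bounded by the objective of (6) at $y=0$ or $y=1$, which is at most $8$. □

## 8 Conclusions

We have examined how the complexity of age-centric caching depends on the number of content types. For equal sizes, the boundary lies between two types and three. Two types are scheduled optimally by a minimum cut, whereas three popularity levels with a common function of the AoI are strongly NP-hard. For time-specific utilities, the classification covers all lists of sizes, and the sizes matter only when there are exactly two types.

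For time-invariant utilities, we have not settled two types whose sizes do not divide one another. Our three-type reduction also tailors the common function to the instance, so it does not decide the complexity for a prescribed shape such as linear or exponential decay. Finally, Theorem 12 chooses its own period and does not cover cyclic scheduling with a prescribed one.
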